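\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{How Many Parameters Can Wassmap Recover?\\ Sharp Dimension Bounds for Euclidean Flats in Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wassmap algorithm of Hamm, Henscheid, and Kang recovers the parameters of an image manifold exactly when the $p$--Wasserstein distance on the manifold is Euclidean. For $p\neq2$, their largest example consists of the translates of a measure on $\R^m$, and has dimension $m$. We determine how far this can be raised. If $m\ge2$ and $p\in(1,\infty)$ is not an even integer, then the largest dimension of an unbounded convex Euclidean set that embeds isometrically in the $p$--Wasserstein space over $\R^m$ is exactly $2m-1$. For even $p$, every dimension occurs. The maximum is attained by absolutely continuous measures on Cantor sets. If one image is supported on the closure of a connected open set, the maximum is $m+1$, and it is attained only by translates and dilates of a Student distribution with $m+p$ degrees of freedom. For every other such image, the dimension $m$ is optimal. The same results hold for bounded parameter sets when the optimal maps are differentiable in the parameter.
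\end{abstract}

\section{Introduction}

Manifold learning tries to describe a family of complicated objects by a few coordinates. When the objects are images, a natural approach is to regard them as probability measures and to seek coordinates whose Euclidean distances match the Wasserstein distances between the measures. Hamm, Henscheid, and Kang \cite{HHK} developed this approach under the name Wassmap. In the form covered by their theory, the algorithm applies classical multidimensional scaling to the matrix $\big(W_p(\mu_i,\mu_j)^2\big)$, with no graph geodesic step.

\subsection{Limits of exact recovery}

The recovery theorems of \cite{HHK} cover translations and isotropic dilations for all $p\in(1,\infty)$, and anisotropic dilations for $p=2$. The authors note that their argument for anisotropic dilations is special to $p=2$. They also ask about manifolds that combine operations, such as translation and dilation.

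Thus, for $p\ne2$, these theorems recover at most $m$ parameters from images on $\R^m$. Wasserstein space is infinite dimensional, so one might expect that other transformations would give any number of parameters. We show that this is false unless $p$ is an even integer, and we find the exact limit.

\subsection{Flat image manifolds in Wasserstein space}

Throughout, $1<p<\infty$. Let $\W_p(\R^m)$ be the set of probability measures on $\R^m$ with finite $p$-th moment, with the metric
\[
W_p(\mu,\nu)=\min\{\|X-Y\|_p: X\sim\mu,\ Y\sim\nu\},\qquad \|Z\|_p=(\E|Z|^p)^{1/p}.
\]

\begin{definition}
A \emph{$d$--flat} is a family $\{\mu_\theta\}_{\theta\in\Theta}\subset\W_p(\R^m)$, indexed by a nonempty open convex set $\Theta\subset\R^d$, such that
\[
W_p(\mu_\theta,\mu_{\theta'})=|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in\Theta.
\]
It is \emph{unbounded} if $\Theta$ is unbounded. It is \emph{differentiable at} $\theta_0$ if $\theta\mapsto T_\theta\in L_p(\mu_{\theta_0};\R^m)$ is differentiable at $\theta_0$, where $T_\theta$ is the optimal map from $\mu_{\theta_0}$ to $\mu_\theta$.
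\end{definition}

The maps $T_\theta$ always exist and are unique (Lemma \ref{LEM:Velocity}). Flats are precisely the manifolds to which a recovery theorem can apply. Indeed, fix an invertible matrix $S$. Wassmap returns $\{S\theta_i\}$ up to a rigid motion from every finite sample $\{\mu_{\theta_i}\}$ if and only if the family is a flat in the parameter $S\theta$. Sufficiency is the classical theorem on multidimensional scaling, and necessity follows from samples of two points.

The translation and dilation families of \cite{HHK}, with their full parameter sets, are unbounded flats. They are also \emph{compatible}: there are random vectors $X_\theta\sim\mu_\theta$ such that every pair $(X_\theta,X_{\theta'})$ is optimal. A compatible flat is differentiable everywhere, because an isometry from a convex set into the strictly convex space $L_p$ is affine. For $m=1$, quantile functions show that all flats are compatible.

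\subsection{Main results}

Suppose that $p$ is not an even integer, which we write as $p\notin2\N$. We prove the following.
\begin{itemize}
\item An unbounded flat is differentiable at every point (Theorem \ref{THM:Linear}). No regularity of the measures or of the parametrization is assumed.
\item A $d$--flat that is unbounded, or differentiable at some point, satisfies $d\le\max\{2,2m-1\}$ (Theorem \ref{THM:Upper}).
\item This bound is attained by an unbounded flat of absolutely continuous measures (Theorem \ref{THM:Cantor} for $m\geq2$, and Theorem \ref{THM:Student} for $m=1$).
\item The translates and isotropic dilates of a measure form an $(m+1)$--flat, after a linear change of parameters, if and only if the measure has a density proportional to $(s^2+|x-c|^2)^{-m-p/2}$ (Theorem \ref{THM:Student}).
\item Let $m\ge2$. If an unbounded flat contains any other measure whose support is the closure of a connected open set, then $d\le m$ (Corollary \ref{COR:Optimal}). For such images, the translation theorem of \cite{HHK} recovers the largest possible number of parameters.
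\end{itemize}

Section \ref{SEC:Basics} collects the tools we need. Section \ref{SEC:Linear} treats unbounded flats, Section \ref{SEC:Bounds} proves the dimension bounds, and Section \ref{SEC:Cantor} constructs the extremal example. The last section lists what is left open.

\subsection{Prior art}

Kloeckner \cite{Kloeckner} proved that the whole space $\R^d$ embeds isometrically in $\W_2(\R^m)$ only if $d\le m$. The same statement for all $p>1$ follows from the work of Balogh, Titkos, and Virosztek \cite{BTV}. These proofs use the fact that complete geodesics are translations, and so they do not apply to half-spaces, cones, or cylinders. In fact, $\W_2(\R)$ contains Euclidean cones and cylinders of every dimension \cite{Kloeckner,BK}. We know of no earlier finite bound for these parameter sets, for any $p>1$.

For the manifolds of \cite{HHK}, Negrini and Nurbekyan \cite{NN} showed that rotation manifolds need not be isometric to circles, and Hamm and Korzeniowski \cite{HK} estimated $W_2$ along affine families. Brizzi and Portinale \cite{BP} showed that optimality of an affine map severely restricts its spectrum when $p\ne2$. Our bounds apply to arbitrary transformations. Compatibility is a standard hypothesis in linearized optimal transport \cite{MC}, whereas for unbounded flats we deduce it.

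Several ingredients come from elsewhere. The distinction between even and other exponents is classical for subspaces of $L_p$ \cite{Koldobsky,LV,Neyman}. Rays and Busemann functions in Wasserstein space, which underlie Lemma \ref{LEM:Parallel}, are studied in \cite{BCDC,ZLC}. The Lipschitz estimate in Lemma \ref{LEM:Structure} is an instance of the Monge--Mather shortening principle \cite[Chapter 8]{Villani}. The integral identity in Theorem \ref{THM:Student} is the one satisfied by the extremals of the reversed Hardy--Littlewood--Sobolev inequality \cite{DZ}. Lemma \ref{LEM:Seed} is a version of a projection theorem of Shmerkin and Suomala \cite[Theorem 7.1]{SS}, and its proof follows their multiscale strategy. The use of a Cantor set to evade Sard's theorem is in the spirit of Kaufman's example \cite{Kaufman}.

\section{Basics of Optimal Couplings and Direction Measures}\label{SEC:Basics}

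On any Euclidean space, put
\[
h(v)=\frac{|v|^p}{p},\qquad \D(v,z)=h(v+z)-h(v)-\nabla h(v)\cdot z,\qquad \Phi_v(r)=(|v|+r)^{p-2}r .
\]
For $v\ne0$, the Hessian of $h$ is the positive definite matrix
\[
H(v)=|v|^{p-2}\Big(I+(p-2)\frac{vv^T}{|v|^2}\Big).
\]
We use the standard estimates
\begin{equation}\label{EQN:Elementary}
C^{-1}|z|\Phi_v(|z|)\le\D(v,z)\le C|z|\Phi_v(|z|),\qquad |\nabla h(v+z)-\nabla h(v)|\le C\Phi_v(|z|),
\end{equation}
where $C$ depends only on $p$. With $q=\min\{1,p-1\}$, we also have
\begin{equation}\label{EQN:Phi}
\Phi_v(\lambda r)\le\lambda^q\Phi_v(r),\qquad 0\le\lambda\le1 .
\end{equation}
The support of an optimal coupling is \emph{cyclically monotone} \cite[Chapter 5]{Villani}: any points $(x_i,y_i)$ in it, indexed cyclically, satisfy $\sum_i h(y_i-x_i)\le\sum_i h(y_i-x_{i+1})$.

The next fact is standard for geodesics that extend in both directions.

\begin{lemma}\label{LEM:Velocity}
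At each point $\theta$ of a flat there are vector fields $v_{\theta,\xi}\in L_p(\mu_\theta;\R^m)$, $\xi\in\R^d$, with $v_{\theta,t\xi}=tv_{\theta,\xi}$ for all $t\in\R$, and with the following property. Whenever $\theta+\xi\in\Theta$, the unique optimal coupling of $\mu_\theta$ and $\mu_{\theta+\xi}$ is $(X,X+v_{\theta,\xi}(X))$.
\end{lemma}

\begin{proof}
Let $s,t>0$ be such that $\theta+s\xi$ and $\theta-t\xi$ lie in $\Theta$. Take any optimal couplings $(X,Y)$ and $(X,Y')$ of $\mu_\theta$ with the corresponding measures, and make $Y,Y'$ conditionally independent given $X$. Then
\[
(s+t)|\xi|\le\|Y-Y'\|_p\le\|Y-X\|_p+\|X-Y'\|_p=(s+t)|\xi|.
\]
Strict convexity gives $(Y-X)/s=(X-Y')/t$. By conditional independence, this vector is a function of $X$. Changing one coupling while keeping the other shows that the function does not depend on $s$, $t$, or the couplings.
\end{proof}

By homogeneity, a flat is differentiable at $\theta$ if and only if $\xi\mapsto v_{\theta,\xi}$ is linear.

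\begin{theorem}[{\cite{Neyman}, \cite[Chapter 3]{Koldobsky}}]\label{THM:Cosine}
Let $p\notin2\N$. An even finite signed measure $\rho$ on $S^{d-1}$ is determined by the function $\xi\mapsto\int|a\cdot\xi|^p\,d\rho(a)$.
\end{theorem}

Let $\sigma_*$ be the multiple of the uniform measure on $S^{d-1}$ for which $\int|a\cdot\xi|^p\,d\sigma_*(a)=|\xi|^p$. For a random $m\times d$ matrix $A$ with $\E\|A\|^p<\infty$, define its \emph{direction measure} $\sigma_A$ on $S^{d-1}$ by
\[
\int g\,d\sigma_A=\frac1{c_m}\,\E\int_{S^{m-1}}|A^Tu|^p\,g\Big(\frac{A^Tu}{|A^Tu|}\Big)\,du,\qquad c_m=\int_{S^{m-1}}|u_1|^p\,du .
\]
Here $du$ is the uniform probability measure, and the integrand is $0$ when $A^Tu=0$. The measure $\sigma_A$ is even, and
\begin{equation}\label{EQN:Direction}
\E|A\xi|^p=\int|a\cdot\xi|^p\,d\sigma_A(a).
\end{equation}

\begin{remark}[Even exponents]\label{REM:Even}
For $p\in2\N$, known facts give unbounded flats of every dimension. The functions $|a\cdot\xi|^p$ are then polynomials of degree $p$, so Carath\'eodory's theorem gives $|\xi|^p=\sum_{i=1}^N\lambda_i|a_i\cdot\xi|^p$ with distinct $a_i\in\R^d$ and positive weights of sum $1$ (see \cite{LV}). As in \cite{Kloeckner}, the measures $\sum_i\lambda_i\delta_{a_i\cdot\theta}$ on a line form a flat on any open cone where the order of the numbers $a_i\cdot\theta$ is fixed.
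\end{remark}

\section{Unbounded Flats: Linear Structure}\label{SEC:Linear}

For $p\ne2$, the velocity of a geodesic solves a nonlinear minimization problem, so it need not depend linearly on the variation of the measure. We show that one ray in the parameter set is enough to force linearity on a flat.

\begin{theorem}\label{THM:Linear}
Let $p\notin2\N$. Every unbounded flat in $\W_p(\R^m)$ is differentiable at every point.
\end{theorem}

Translate $\Theta$ so that the point in question is $0$. As $\Theta$ is open, convex, and unbounded, there is a unit vector $e$ with $\Theta+te\subset\Theta$ for all $t\ge0$. In this section,
\[
X\sim\mu_0,\qquad Z_\xi=v_{0,\xi}(X),\qquad V=Z_e,\qquad P=\nabla h(V).
\]
We need two lemmas. The first says that optimal maps within the flat preserve the velocity in the direction $e$.

\begin{lemma}\label{LEM:Parallel}
For each $\eta\in\Theta$, we have $\E[P\cdot Z_\eta]=e\cdot\eta$, and $v_{\eta,e}(X+Z_\eta)=V$ almost surely.
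\end{lemma}

\begin{proof}
Put $X'=X+Z_\eta$, $V'=v_{\eta,e}(X')$, and $P'=\nabla h(V')$. For small $|s|$ we have $X+V\sim\mu_e$ and $X+sZ_\eta\sim\mu_{s\eta}$. Hence $\E h(V-sZ_\eta)\ge h(e-s\eta)$, with equality at $s=0$. Differentiating gives $\E[P\cdot Z_\eta]=e\cdot\eta$. The same argument with $X'+V'$ and $X'+sZ_\eta$ gives $\E[P'\cdot Z_\eta]=e\cdot\eta$. Therefore
\begin{equation}\label{EQN:Sum}
\E[(P-P')\cdot X]+\E[(P'-P)\cdot X']=0 .
\end{equation}

The laws of $V+X/t$ and $V'+X'/t$ are at distance $|\eta|/t$ for every $t>0$, so $V$ and $V'$ have the same law. Let $Y=X-sV$, where $s\ge0$ is small. On an enlarged probability space, choose $\tilde Y$ so that $(\tilde Y,V')$ has the law of $(Y,V)$. Then $Y\sim\mu_{-se}$ and $\tilde Y+tV'\sim\mu_{(t-s)e}$, so
\[
\E h\big(V'+(\tilde Y-Y)/t\big)\ge\frac1p=\E h(V'),\qquad t>0.
\]
Differentiating in $1/t$ at $0$ gives $\E[P'\cdot(\tilde Y-Y)]\ge0$. Since $\E[P'\cdot\tilde Y]=\E[P\cdot Y]$, this reads
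\begin{equation}\label{EQN:Correlation}
\E[(P-P')\cdot(X-sV)]\ge0 .
\end{equation}

Taking $s=0$ shows that the first term of \eqref{EQN:Sum} is nonnegative. By symmetry so is the second, and hence both vanish. Taking $s>0$ in \eqref{EQN:Correlation} now gives $\E[P'\cdot V]\ge\E[P\cdot V]=\E[P'\cdot V']$. Consequently $\E\D(V',V-V')=-\E[P'\cdot(V-V')]\le0$, and $V=V'$.
\end{proof}

The second lemma concerns the form
\[
\langle Z,Z'\rangle=\E\big[\one_{\{V\ne0\}}\,Z^TH(V)Z'\big].
\]

\begin{lemma}\label{LEM:Energy}
For $\eta\in\Theta$, we have $\langle Z_\eta,Z_\eta\rangle\le\eta^TH(e)\eta$. On the event $\{V=0\}$, we have $Z_{\eta+\tau e}=Z_\eta$ for each $\tau\ge0$, and $Z_\eta=0$ if $p<2$.
\end{lemma}

\begin{proof}
Let $\Lambda_\theta$ be the law of $(Y,v_{\theta,e}(Y))$ for $Y\sim\mu_\theta$. By uniqueness in Lemma \ref{LEM:Velocity}, $\Lambda_{\theta+\tau e}$ is the image of $\Lambda_\theta$ under $(x,y)\mapsto(x+\tau y,y)$. By Lemma \ref{LEM:Parallel}, $(X+Z_\theta,V)\sim\Lambda_\theta$. Put $Z^\tau=Z_{\eta+\tau e}-\tau V$, so that $Z^0=Z_\eta$. Applying these facts at $s\eta$ and $s\eta+s\tau e$ gives
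\begin{equation}\label{EQN:SameLaw}
(X+sZ^\tau,V)\sim\Lambda_{s\eta}\qquad\text{for all }\tau\ge0,\ 0\le s\le1 .
\end{equation}
In particular, $\|Z^\tau\|_p$ is bounded in $\tau$. Also, $\E h(V+Z^\tau/\tau)=h(e+\eta/\tau)$ and $\E[P\cdot Z^\tau]=e\cdot\eta$. Hence
\begin{equation}\label{EQN:Limit}
2\tau^2\,\E\D(V,Z^\tau/\tau)=2\tau^2\D(e,\eta/\tau)\longrightarrow\eta^TH(e)\eta\qquad\text{as }\tau\to\infty .
\end{equation}

To pass from large $\tau$ to $\tau=0$ we use truncated second differences. Let $g_R(x)=|x|^2/2$ for $|x|\le R$, and $g_R(x)=R|x|-R^2/2$ otherwise. Set $f_R(x,y)=g_R(H(y)^{1/2}x)$ if $1/R\le|y|\le R$, and $f_R(x,y)=0$ otherwise. Define
\[
\Delta_R(Z)=4\big[f_R(X+Z,V)-2f_R(X+Z/2,V)+f_R(X,V)\big].
\]
The function $g_R$ is convex and Lipschitz, and its gradient is $1$--Lipschitz. Thus
\[
0\le\Delta_R(Z)\le\one_{\{1/R\le|V|\le R\}}\min\{Z^TH(V)Z,\ C_R|Z|\}.
\]
By \eqref{EQN:SameLaw}, $\E\Delta_R(Z^\tau)$ does not depend on $\tau$. For fixed $R$ and $K$, we have $2\tau^2\D(y,z/\tau)\to z^TH(y)z$ uniformly for $1/R\le|y|\le R$ and $|z|\le K$. Split the expectation according to whether $|Z^\tau|\le K$, and let $\tau\to\infty$. Then \eqref{EQN:Limit} gives
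\[
\E\Delta_R(Z_\eta)\le\eta^TH(e)\eta+C_RK^{1-p}\sup_\tau\|Z^\tau\|_p^p .
\]
Let $K\to\infty$ and then $R\to\infty$. Since $\Delta_R(Z_\eta)\to\one_{\{V\neq0\}}Z_\eta^TH(V)Z_\eta$ pointwise, Fatou's lemma proves the first assertion.

By \eqref{EQN:SameLaw}, $X+Z_\eta$ and $X+Z_{\eta+\tau e}$ have the same distribution on $\{V=0\}$. Exchanging them on this event produces two new couplings with $X$, which have the same marginals and the same total cost as the old ones. Both new couplings are therefore optimal, and uniqueness gives $Z_{\eta+\tau e}=Z_\eta$ on $\{V=0\}$. This event thus contributes $2\tau^{2-p}\E[\one_{\{V=0\}}h(Z_\eta)]$ to the left side of \eqref{EQN:Limit}. If $p<2$, this stays bounded only if it is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Linear}]
Let $\eta,\eta'\in\Theta$, and put $Z=Z_\eta-Z_{\eta'}$ and $\zeta=\eta-\eta'$. By Lemma \ref{LEM:Parallel}, $X+Z_\eta+\tau V\sim\mu_{\eta+\tau e}$ and $\E[P\cdot Z]=e\cdot\zeta$. Comparing with $X+Z_{\eta'}\sim\mu_{\eta'}$ gives
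\[
\tau^2\,\E\D(V,Z/\tau)\ge\tau^2\D(e,\zeta/\tau).
\]
For $\tau\geq1$, the integrand $\tau^2\D(V,Z/\tau)$ is at most $C(|V|+|Z|)^p$ if $p>2$. If $p<2$, it is at most $C\one_{\{V\ne0\}}Z^TH(V)Z$, which is integrable; both claims use Lemma \ref{LEM:Energy}. In either case it tends to $0$ on $\{V=0\}$. Dominated convergence yields $\langle Z,Z\rangle\ge\zeta^TH(e)\zeta$.

Expanding this inequality and using Lemma \ref{LEM:Energy}, we get $\langle Z_\eta,Z_{\eta'}\rangle\le\eta^TH(e)\eta'$. By homogeneity this holds for all $\eta,\eta'\in\R^d$. Replacing $\eta'$ by $-\eta'$ shows that it is an equality. It follows that $Z_{\eta+\eta'}-Z_\eta-Z_{\eta'}$ has length zero for the form $\langle\cdot,\cdot\rangle$. Hence there is a random matrix $A$ with $\one_{\{V\ne0\}}Z_\eta=A\eta$ for every $\eta$.

It remains to show that
\[
N(\eta):=\E\big[\one_{\{V=0\}}|Z_\eta|^p\big]=|\eta|^p-\E|A\eta|^p=\int|a\cdot\eta|^p\,d\rho(a),\qquad\rho=\sigma_*-\sigma_A,
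\]
vanishes. Let $\Pi$ be the orthogonal projection onto $e^\perp$. By Lemma \ref{LEM:Energy} and homogeneity, $N(\eta)=N(\Pi\eta)=\int|\Pi a\cdot\eta|^p\,d\rho(a)$. So $N$ is also represented by an even signed measure on $S^{d-1}\cap e^\perp$. By Theorem \ref{THM:Cosine}, $\rho$ is concentrated on this set, which is $\sigma_*$--null. Thus $\rho\le0$ and $N\le0$. We conclude that $Z_\eta=A\eta$ almost surely.
\end{proof}

\section{Differentiable Flats: Dimension Bounds and Rigidity}\label{SEC:Bounds}

\subsection{Arbitrary generators}

\begin{theorem}\label{THM:Upper}
Let $p\notin2\N$. If a $d$--flat in $\W_p(\R^m)$ is unbounded, or is differentiable at some point, then $d\le\max\{2,2m-1\}$.
\end{theorem}

By Theorem \ref{THM:Linear}, we may assume that the flat is differentiable at $0\in\Theta$. Write $v_{0,\xi}(x)=A(x)\xi$ and $T_\theta(x)=x+A(x)\theta$. Let $\Sigma$ be the support of $\mu_0$, and put
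\[
\Psi(x,u)=A(x)^Tu .
\]
Thus $\Psi(x,\cdot)$ parametrizes the row space of $A(x)$. The next lemma shows that these row spaces must fill a set of positive volume, and that optimality limits how they can move.

\begin{lemma}\label{LEM:Structure}
Let $p\notin2\N$.
\begin{enumerate}
\item[(i)] $A$ agrees $\mu_0$--a.e. with a Lipschitz map on $\R^m$, which we also call $A$.
\item[(ii)] If $E\subset\R^m$ is open or closed and $\mu_0(E\cap\{A\ne0\})>0$, then $\Psi(E\times\R^m)$ has positive Lebesgue measure in $\R^d$.
\item[(iii)] Let $B_\xi$ be the Jacobian matrix of $A(\cdot)\xi$. At Lebesgue-a.e. $x\in\Sigma$, the matrices $H(v)B_\xi$ and $B_\eta^TH(v)B_\xi$ are symmetric for all $\eta$, in each of two cases: when $v=A(x)\xi\ne0$, and when $A(x)\xi=0$ and $v$ is any nonzero vector in the range of $A(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\|T_\theta-T_{\theta'}\|_{L_p(\mu_0)}=|\theta-\theta'|$, so each pair $(T_\theta,T_{\theta'})$ is an optimal coupling. Using countably many pairs and continuity in the parameters, we find a set $\Sigma_0\subset\Sigma$ of full $\mu_0$--measure on which all these pairs are cyclically monotone.

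Let $\pm\xi\in\Theta$ and $x,x'\in\Sigma_0$. Put $a=(A(x')+A(x))\xi$, $w=(A(x')-A(x))\xi$, and $\delta=x'-x$. Monotonicity of $(T_{-\xi},T_\xi)$ says that
\[
h(a+w)+h(a-w)\le h(a+\delta)+h(a-\delta).
\]
By \eqref{EQN:Elementary}, $|w|\Phi_a(|w|)\le C|\delta|\Phi_a(|\delta|)$. Since $\Phi_a$ is increasing, $|w|\le C|\delta|$. So $A$ is Lipschitz on $\Sigma_0$ and has a Lipschitz extension to $\R^m$. As $\Sigma_0$ is dense in $\Sigma$, cyclical monotonicity then holds on all of $\Sigma$.

(ii) By \eqref{EQN:Direction} and Theorem \ref{THM:Cosine}, $\sigma_A=\sigma_*$. The set $\Psi(E\times\R^m)$ is a $\sigma$--compact cone, and its intersection with the sphere has positive $\sigma_A$--measure by the definition of $\sigma_A$.

(iii) Let $x$ be a Lebesgue density point of $\Sigma$ at which $A$ is differentiable, and suppose that $v=A(x)\xi\ne0$. Take $\theta$ and $\theta'=\theta+t\xi$ in $\Theta$ with $t>0$, and put $J=I+B_\theta$ and $J'=J+tB_\xi$. Given $y_1,\dots,y_n\in\R^m$, there are points $x_i=x+\eps y_i+o(\eps)$ in $\Sigma$. Apply cyclical monotonicity of $(T_\theta,T_{\theta'})$ to these points, and expand $h$ to second order at $tv$. The terms of order zero and one cancel exactly. Dividing by $\eps^2$ and letting $\eps\to0$ leaves
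\[
\sum_i\big(J^TH(v)J'y_i\big)\cdot(y_i-y_{i+1})\ge0 .
\]
By Rockafellar's theorem, a linear map with this property is the gradient of a convex function, and hence is symmetric. Subtracting $J^TH(v)J$, we see that $(I+B_\theta)^TH(v)B_\xi$ is symmetric for all $\theta\in\Theta$. This proves the first case. For the second, write $v=A(x)\xi'$, apply the first case to $\xi'+\xi$ and to $\xi'$, and subtract.
\end{proof}

\begin{lemma}\label{LEM:Algebra}
Let $p\ne2$, let $\mathcal R\subset\R^m$ be a nonzero subspace with orthogonal projection $\Pi_{\mathcal R}$, and let $B$ be an $m\times m$ matrix with range in $\mathcal R$. If $H(v)B$ is symmetric for all nonzero $v\in\mathcal R$, then $B$ is a scalar multiple of $\Pi_{\mathcal R}$.
\end{lemma}

\begin{proof}
Summing $H(u)B$ over an orthonormal basis of $\mathcal R$ gives $(\dim\mathcal R+p-2)B$. So $B$ is symmetric, and it vanishes on $\mathcal R^\perp$. Then $uu^TB$ is symmetric for each unit vector $u\in\mathcal R$, which means that each such $u$ is an eigenvector of $B$.
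\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Upper}]
The map $\Psi:\R^{2m}\to\R^d$ is locally Lipschitz, and $\Psi(\Sigma\times\R^m)$ has positive measure. Hence $d\le2m$. Suppose that $d=2m$ and $m\ge2$. We show that $\Psi(\Sigma\times\R^m)$ is null, which is a contradiction.

The points $x$ excluded in Lemma \ref{LEM:Structure}(iii) form a null set, so they contribute a null set to the image. If $A(x)$ has rank less than $m$, then $m-1$ of its rows span its row space. These row spaces lie in $\bigcup_i\Psi(\R^m\times\{u_i=0\})$, which is null as well.

At the remaining points, $A(x)$ has rank $m$, and its kernel has dimension $m\ge2$. By Lemmas \ref{LEM:Structure}(iii) and \ref{LEM:Algebra}, $B_\zeta$ is a multiple of $I$ for each $\zeta$ in this kernel. So some $\zeta\ne0$ satisfies both $A(x)\zeta=0$ and $B_\zeta=0$. The function $\zeta\cdot\Psi$ then has zero differential at $(x,u)$ for every $u$. Thus the Jacobian determinant of $\Psi$ vanishes there, and the area formula shows that these points also contribute a null set.
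\end{proof}

For example, translations combined with anisotropic dilations have $2m$ parameters. If $m\ge2$ and $p\notin2\N$, Wassmap cannot recover these parameters exactly, whatever the generating measure.

\subsection{Translation--dilation manifolds}

For $c\in\R^m$ and $s>0$, let $\nu_{c,s}$ be the probability measure with density proportional to
\[
\big(s^2+|x-c|^2\big)^{-m-p/2}.
\]
This is a Student distribution with $m+p$ degrees of freedom, and it belongs to $\W_p(\R^m)$.

\begin{theorem}\label{THM:Student}
For every $p\in(1,\infty)$ and $m\geq1$,
\[
W_p(\nu_{c,s},\nu_{c',s'})^2=|c-c'|^2+(s-s')^2 .
\]
Conversely, let $p\notin2\N$ and $X\sim\mu_0\in\W_p(\R^m)$. Suppose that the laws of $a+bX$, for $(a,b)\in\R^m\times(0,\infty)$, form a flat after an invertible linear change of parameters. Then $\mu_0=\nu_{c,s}$ for some $c$ and $s$.
\end{theorem}

\begin{lemma}\label{LEM:Student}
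If $X\sim\nu_{0,1}$, then $\|a+bX\|_p^2=|a|^2+b^2$ for all $(a,b)\in\R^m\times\R$. Conversely, if $p\notin2\N$ and $\|a+bX\|_p^2$ is a positive definite quadratic form in $(a,b)$, then $X\sim\nu_{c,s}$ for some $c$ and $s$.
\end{lemma}

\begin{proof}
The inverse stereographic projection $\iota:\R^m\to S^m$ has Jacobian $2^m(1+|x|^2)^{-m}$ and satisfies
\[
|\iota(x)-\iota(y)|^2=\frac{4|x-y|^2}{(1+|x|^2)(1+|y|^2)} .
\]
The integral of $|\omega-\iota(y)|^p$ over $\omega\in S^m$ does not depend on $y$. Changing variables gives $\E|X-y|^p=C(1+|y|^2)^{p/2}$, and letting $|y|\to\infty$ shows that $C=1$. The first claim follows by homogeneity.

For the converse, the quadratic form equals $|a|^2$ when $b=0$. It can therefore be written as $|a+bc|^2+s^2b^2$ with $s>0$. Let $\rho$ be the law of $X$ minus $\nu_{c,s}$. By the first claim, $|\cdot|^p*\rho=0$. Since $p\notin2\N$, the Fourier transform of $|x|^p$ is a nonzero multiple of $|k|^{-m-p}$ away from the origin \cite[Chapter 3]{Koldobsky}. Convolving with Schwartz functions whose Fourier transforms are compactly supported in $\R^m\setminus\{0\}$ shows that $\hat\rho=0$ away from the origin. As $\hat\rho$ is continuous, $\rho=0$.
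\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Student}]
For $b,b'>0$, the vectors $a+bX$ and $a'+b'X$ differ by a translation or by a dilation about a point $z$. Their coupling is optimal, by Jensen's inequality in the first case and by the triangle inequality through $\delta_z$ in the second. The distance between their laws is therefore $\|(a-a')+(b-b')X\|_p$. Now apply Lemma \ref{LEM:Student}.
\end{proof}

\subsection{Generators supported on a domain}

We next allow arbitrary transformations again, and restrict only the support of one measure.

\begin{theorem}\label{THM:Solid}
Let $p\notin2\N$. Consider a $d$--flat in $\W_p(\R^m)$ that is unbounded or is differentiable at $\theta_0$. Suppose that the support of $\mu_{\theta_0}$ is the closure of an open set $O$. Then $d\le m+1$. If $m\ge2$, $O$ is connected, and $d=m+1$, then every measure in the flat is of the form $\nu_{c,s}$.
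\end{theorem}

We take $\theta_0=0$ and keep the notation of Lemma \ref{LEM:Structure}. The theorem rests on a local statement.

\begin{lemma}\label{LEM:Rank}
Suppose that $A$ has constant rank $r\ge1$ near an interior point $x_0$ of $\Sigma$. Then $d\le r+1$. If $r=m\ge2$ and $d=m+1$, then $A(x)\xi=a(\xi)+b(\xi)x$ near $x_0$, where $(a,b):\R^{m+1}\to\R^m\times\R$ is a linear isomorphism.
\end{lemma}

\begin{proof}
Work on a small ball $U\subset\Sigma$ about $x_0$. Choose $\xi_1,\dots,\xi_r$ so that the vectors $v_i(x)=A(x)\xi_i$ form a basis of the range $\mathcal R(x)$ of $A(x)$. Let $w_i(x)\in\mathcal R(x)$ be the dual basis. Then $A\eta=\sum_iF_i^\eta v_i$ with $F_i^\eta=w_i\cdot A\eta$, and all these functions are Lipschitz.

Fix $x$ as in Lemma \ref{LEM:Structure}(iii), and put $\zeta=\eta-\sum_iF_i^\eta(x)\xi_i$. Then $A(x)\zeta=0$, and $B_\zeta=\sum_iv_i(\nabla F_i^\eta)^T$ at $x$. By Lemma \ref{LEM:Algebra}, $B_\zeta=\lambda^\eta(x)\Pi_{\mathcal R(x)}$ for a scalar $\lambda^\eta(x)$. Thus
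\begin{equation}\label{EQN:Gradient}
\nabla F_i^\eta=\lambda^\eta w_i\quad\text{a.e. on }U,\qquad i=1,\dots,r .
\end{equation}
The function $\lambda^\eta$ is bounded and depends linearly on $\eta$.

\emph{The case $r=1$.} The Lipschitz field $\nabla h(v_1)$ has the symmetric Jacobian $H(v_1)B_{\xi_1}$. So it is the gradient of a $C^1$ function $\phi$ with no critical points. Take local $C^1$ coordinates in which $\phi$ is the first coordinate. By \eqref{EQN:Gradient}, $\nabla F_1^\eta$ is parallel to $\nabla\phi$, so near $x_0$ each $F_1^\eta$ is a Lipschitz function of $\phi$ alone. The row space of $A(x)$ is spanned by the functional $\eta\mapsto F_1^\eta(x)$. These row spaces therefore lie in a locally Lipschitz image of a planar set, and Lemma \ref{LEM:Structure}(ii) gives $d\le2$.

\emph{The case $r\ge2$.} Fix $i$, and write $v=v_i$ and $w=w_i$. Let $y$ be a Lipschitz field orthogonal to $w$, and let $\chi\in C_c^\infty(U)$. The matrix $K=\chi(yv^T-vy^T)$ is antisymmetric, Lipschitz, and compactly supported, and $Kw=\chi y$. Since $\lambda^\eta w$ is a gradient,
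\[
0=\int\lambda^\eta\sum_{j,k}w^{k}\,\partial_jK_{jk}=\int\lambda^\eta\big(y\cdot\nabla\chi+g\chi\big).
\]
Here $w^k$ denotes a coordinate of $w$, and $g$ is a bounded function independent of $\chi$.

Any constant vector $z$ is the sum of the fields $(z\cdot w_1)v_1$ and $z-(z\cdot w_1)v_1$, which are orthogonal to $w_2$ and $w_1$ respectively. Adding the two identities shows that, in the sense of distributions, $\nabla\lambda^\eta$ is $\lambda^\eta$ times a bounded field. Thus $\lambda^\eta$ is Lipschitz with $|\nabla\lambda^\eta|\le C|\lambda^\eta|$. By Gronwall's inequality, it vanishes either everywhere or nowhere on $U$.

Suppose that $A(x_0)\eta=0$ and $\lambda^\eta(x_0)=0$. Then $A\eta\equiv0$ on $U$ by \eqref{EQN:Gradient}. All row spaces over $U$ are orthogonal to $\eta$, so $\eta=0$ by Lemma \ref{LEM:Structure}(ii). We imposed only $r+1$ linear conditions on $\eta$, and hence $d\le r+1$.

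Finally, let $r=m\geq2$ and $d=m+1$. Choose $\eta\ne0$ with $A(x_0)\eta=0$. By the preceding paragraphs, $\lambda^\eta$ vanishes nowhere. So at a.e. $x\in U$ there is $\zeta\in\ker A(x)$ such that $B_\zeta$ is a nonzero multiple of $I$. Lemma \ref{LEM:Structure}(iii) then shows that $B_\xi^TH(v)$ is symmetric for all $\xi$ and all $v\ne0$. By Lemma \ref{LEM:Algebra}, the field $f=A\xi$ has Jacobian $\beta(x)I$ for a scalar function $\beta$. For $k\ne j$ we get $\partial_j\beta=\partial_k\partial_jf^k=0$ in distributions, so $\beta$ is constant. This gives the stated form of $A$. The map $(a,b)$ is injective by Lemma \ref{LEM:Structure}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Solid}]
The map $A$ is not identically zero on $O$. The points of $O$ where it has its largest rank $r$ form an open set, so $d\le r+1\le m+1$.

Now let $m\ge2$, let $O$ be connected, and let $d=m+1$. Then $r=m$. Take a component $O_1$ of the set of points in $O$ where $A$ has rank $m$. By Lemma \ref{LEM:Rank}, $A(x)\xi=a(\xi)+b(\xi)x$ on $O_1$ for a single isomorphism $(a,b)$. This formula extends to the closure of $O_1$ and has rank $m$ there. So $O_1$ is open and closed in $O$, and the formula holds on $\Sigma$.

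For $X\sim\mu_0$ we now have $\|a(\xi)+b(\xi)X\|_p=|\xi|$, and Lemma \ref{LEM:Student} gives $\mu_0=\nu_{c,s}$. Each $\mu_\theta$ is the law of $a(\theta)+(1+b(\theta))X$. It is not a Dirac mass, because Lemma \ref{LEM:Velocity} provides a map from $\mu_\theta$ to $\mu_0$. Hence it is also of the required form.
\end{proof}

\begin{corollary}\label{COR:Optimal}
Let $m\ge2$ and $p\notin2\N$. Suppose that the support of $\mu\in\W_p(\R^m)$ is the closure of a connected open set, and that $\mu$ is not one of the measures $\nu_{c,s}$. (The last condition holds whenever the support is bounded.) Then the largest dimension of a flat containing $\mu$ that is unbounded, or differentiable at $\mu$, is exactly $m$.
\end{corollary}

\begin{proof}
Theorem \ref{THM:Solid} gives $d\le m$, and the translates of $\mu$ form an $m$--flat.
\end{proof}

\section{Cantor Manifolds: Construction and Optimality}\label{SEC:Cantor}

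The condition on the support in Theorem \ref{THM:Solid} cannot be replaced by absolute continuity. In fact, Theorem \ref{THM:Upper} is sharp among absolutely continuous measures.

\begin{theorem}\label{THM:Cantor}
For every $m\ge2$ and $p\in(1,\infty)$, the space $\W_p(\R^m)$ contains an unbounded compatible $(2m-1)$--flat of absolutely continuous measures. Its parameter set is the product of a half-line and a ball.
\end{theorem}

Put $l=m-1$ and $d=m+l$. Since $l<m$, we can fix numbers $\kappa$ and $b$ with
\begin{equation}\label{EQN:Parameters}
2<\kappa^{-1}<b<2^{m/l}.
\end{equation}
Let $\Omega=(\{0,1\}^m)^{\N}$, with the uniform product measure $\PP$. A \emph{cylinder} is the set of sequences with a given finite prefix. Write $n(\omega,\omega')$ for the length of the longest common prefix of $\omega$ and $\omega'$. For a vector or matrix valued function $F$ on $\Omega$, set
\[
[F]=\sup_{\omega\ne\omega'}\kappa^{-n(\omega,\omega')}\|F(\omega)-F(\omega')\|,
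\]
using the Euclidean or the operator norm.

The construction has three parts. We first realize $\Omega$ as a set of positive volume on which every displacement with small $[F]$ is optimal. We then find matrix fields on $\Omega$ whose direction measures add up to $\sigma_*$ exactly. Finally, we place countably many copies of $\Omega$ along a line.

\subsection{Optimal displacements of a Cantor set}

Define $\pi:\Omega\to\R^m$ by $\pi(\omega)=\sum_{k\ge1}t_k\omega_k$, where $t_k=2^{-k}(1+1/k)$. The tails $r_n=\sum_{k>n}t_k$ satisfy $2^{-n}\le r_n\le2^{-n}(1+\frac1{n+1})$. For $n=n(\omega,\omega')$, it follows that
\begin{equation}\label{EQN:Gaps}
\frac{2^{-n-1}}{(n+2)^2}\le t_{n+1}-r_{n+1}\le|\pi(\omega)-\pi(\omega')|\le2\sqrt m\,2^{-n}.
\end{equation}
The image of a cylinder of length $n$ is the decreasing intersection, over $N\geq n$, of unions of $2^{m(N-n)}$ disjoint cubes of side $r_N$. Its volume is therefore $2^{-mn}$. So $\pi_\#\PP$ is Lebesgue measure restricted to $\pi(\Omega)$.

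\begin{lemma}\label{LEM:Optimal}
There is $\eps\in(0,1)$ with the following property. Let $X=\pi+F$ and $Y=\pi+G$, where $[F],[G]\le\eps$. Then, for every finite measure $\Q$ on $\Omega$, the pair $(X,Y)$ is an optimal coupling of $X_\#\Q$ and $Y_\#\Q$. If $\Q\ll\PP$, these two measures are absolutely continuous.
\end{lemma}

\begin{proof}
Since $2\kappa<1$, we may require that $\eps\kappa^n\le2^{-n-3}(n+2)^{-2}$ for all $n\geq0$. By \eqref{EQN:Gaps}, the maps $X\circ\pi^{-1}$ and $Y\circ\pi^{-1}$ are then bi-Lipschitz. This proves the last assertion.

Let $V=Y-X$ and $P=\nabla h(V)$. Write $\omega^{(k)}$ for the first $k$ symbols of $\omega$ followed by zeros, and define the bounded function
\[
\phi(\omega)=\sum_{k\ge0}P(\omega^{(k)})\cdot\big(X(\omega^{(k+1)})-X(\omega^{(k)})\big).
\]
Fix $\omega\ne\omega'$, and put $n=n(\omega,\omega')$, $v=V(\omega)$, and $z=X(\omega)-X(\omega')$. Then
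\[
|z|\ge2^{-n-2}(n+2)^{-2}\ge2\eps\kappa^n .
\]

In $\phi(\omega)-\phi(\omega')$, the terms with $k<n$ cancel. If every remaining value of $P$ is replaced by $P(\omega)$, the sum telescopes to $P(\omega)\cdot z$. By \eqref{EQN:Elementary}, each of these values differs from $P(\omega)$ by at most $C\Phi_v(2\eps\kappa^n)$. The remaining increments of $X$ have total length at most $C2^{-n}$. Using \eqref{EQN:Phi} and \eqref{EQN:Elementary}, we obtain
\begin{align*}
|\phi(\omega)-\phi(\omega')-P(\omega)\cdot z|&\le C2^{-n}\Phi_v(2\eps\kappa^n)\\
&\le C'(n+2)^2\big(\eps(2\kappa)^n(n+2)^2\big)^q\,\D(v,z),
\end{align*}
where $C'$ depends only on $m$ and $p$. For small $\eps$, the coefficient of $\D(v,z)$ is at most $1$ for all $n$. Then
\[
h\big(Y(\omega)-X(\omega')\big)=h(v)+P(\omega)\cdot z+\D(v,z)\ge h(V(\omega))+\phi(\omega)-\phi(\omega').
\]
Since $X$ and $Y$ are injective, every coupling of $X_\#\Q$ and $Y_\#\Q$ comes from a coupling of $\Q$ with itself. Integrating the last inequality against this coupling cancels the two terms involving $\phi$, and proves optimality.
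\end{proof}

\subsection{An exact decomposition of the Euclidean norm}

\begin{lemma}\label{LEM:Seed}
There is a map $L:\Omega\to\R^{l\times m}$ with $[L]<\infty$ such that, for each $u\in S^{m-1}$, the vector $Lu$ has a density $f(u,\cdot)$ on $\R^l$ under $\PP$. The function $f$ is jointly continuous and has compact support.
\end{lemma}

\begin{proof}
Let $M$ be a random $l\times m$ matrix with a smooth radial density supported in the Frobenius unit ball. For $|u|=1$, the vector $Mu$ has a smooth density $\psi$ that is supported in the unit ball and does not depend on $u$. Write $\psi_\delta=\delta^{-l}\psi(\cdot/\delta)$ and $N_j=2^{mj}$. We claim that there are matrices $M_{j,i}$, $1\le i\le N_j$, of norm at most $1$ such that
\begin{equation}\label{EQN:Error}
e_j(u,y):=\frac1{N_j}\sum_{i=1}^{N_j}\psi_{b^{-j}}(y-M_{j,i}u)-\psi(y)\qquad\text{satisfies}\qquad\|e_j\|_\infty\le\frac C{j^2}.
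\end{equation}

It suffices to treat large $j$. Take the $M_{j,i}$ to be independent copies of $M$. For fixed $(u,y)$, each summand lies in $[0,Cb^{jl}]$ and has mean $\psi*\psi_{b^{-j}}(y)=\psi(y)+O(b^{-j})$. Its variance is therefore at most $Cb^{jl}$. By Bernstein's inequality, the average deviates from its mean by more than $j^{-2}$ with probability at most
\[
2\exp\big(-cj^{-4}(2^m/b^l)^j\big).
\]
The function $e_j$ vanishes for $|y|>2$ and is $Cb^{j(l+1)}$--Lipschitz. A net of mesh $b^{-j(l+2)}$ in $S^{m-1}\times\{|y|\le2\}$ can be chosen with at most $e^{Cj}$ points. Since $2^m>b^l$ by \eqref{EQN:Parameters}, a union bound over this net proves \eqref{EQN:Error}. Fix such matrices.

Split $\omega$ into consecutive blocks of lengths $1,2,3,\dots$, and regard the $j$-th block as an index $i_j\in\{1,\dots,N_j\}$. Under $\PP$, these indices are independent and uniform. Put
\[
\delta_j=b^{-j(j-1)/2},\qquad L_j=\sum_{k<j}\delta_kM_{k,i_k},\qquad L=\lim_{j\to\infty}L_j .
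\]
If $\omega$ and $\omega'$ first differ in block $j$, then $n(\omega,\omega')\le j(j+1)/2$ and $\|L(\omega)-L(\omega')\|\le4\delta_j$. Since $b\kappa>1$, this gives $[L]<\infty$.

Let $f_j(u,y)=\E\,\psi_{\delta_j}(y-L_ju)$. These functions are continuous and vanish for $|y|>2$. As $\delta_{j+1}=b^{-j}\delta_j$,
\[
f_{j+1}(u,y)-f_j(u,y)=\delta_j^{-l}\,\E\,e_j\big(u,(y-L_ju)/\delta_j\big).
\]
The expression under the expectation vanishes unless $|L_ju-y|\le2\delta_j$, and
\[
\PP\big(|L_ju-y|\le2\delta_j\big)\le\int_{|y'-y|\le3\delta_j}f_j(u,y')\,dy'\le C\delta_j^l\|f_j\|_\infty .
\]
Hence $\|f_{j+1}-f_j\|_\infty\le Cj^{-2}\|f_j\|_\infty$. The functions $f_j$ are therefore uniformly bounded and converge uniformly. Their limit is the density of $Lu$, because $f_j(u,y)\,dy$ converges weakly to the law of $Lu$.
\end{proof}

Let $A_0=(I\ \ L^T)$, a function from $\Omega$ to $\R^{m\times d}$.

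\begin{lemma}\label{LEM:Decomposition}
There are invertible $d\times d$ matrices $G_1,G_2,\dots$ such that $|\xi|^p=\sum_j\E|A_0G_j\xi|^p$ for all $\xi\in\R^d$. Each measure $\sigma_{A_0G_j}$ has a continuous density.
\end{lemma}

\begin{proof}
We have $A_0^Tu=(u,Lu)$. Radial projection is a diffeomorphism from $S^{m-1}\times\R^l$ onto an open subset of $S^{d-1}$. So, by Lemma \ref{LEM:Seed}, $\sigma_{A_0}$ has a continuous density. For invertible $G$, the measure $\sigma_{A_0G}$ is the image of $|G^Ta|^p\,d\sigma_{A_0}(a)$ under the diffeomorphism $a\mapsto G^Ta/|G^Ta|$. It too has a continuous density, which we denote by $g_G$ and take with respect to the uniform probability measure. Let $\mathcal C$ be the set of finite sums of the functions $g_G$. It is a convex cone, since $g_{tG}=t^pg_G$ for $t>0$.

We claim that every positive even continuous function $f$ on $S^{d-1}$ is a uniform limit of elements of $\mathcal C$. Let $g_k$ be the density associated with $G=\operatorname{diag}(1,1/k,\dots,1/k)$. Since $|A_0e_1|=1$, the measures $g_k(a)\,da$ converge weakly to $\frac12(\delta_{e_1}+\delta_{-e_1})$. For orthogonal $R$, the function $a\mapsto g_k(R^Ta)$ is the density associated with $GR^T$. Thus
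\[
F_k(a)=\int_{O(d)}f(Re_1)\,g_k(R^Ta)\,dR
\]
is a uniform limit of Riemann sums in $\mathcal C$, where $dR$ is Haar probability measure. If $\varpi$ is the modulus of continuity of $f$, then $|f(Re_1)-f(a)|\le\varpi(\operatorname{dist}(R^Ta,\{\pm e_1\}))$. Since $R^Ta$ is uniformly distributed,
\[
\Big|F_k(a)-f(a)\int g_k\Big|\le\int\varpi\big(\operatorname{dist}(a',\{\pm e_1\})\big)\,g_k(a')\,da'\longrightarrow0
\]
uniformly in $a$. This proves the claim.

Let $f_0$ be the constant density of $\sigma_*$. Given a positive even continuous $f_n$, choose $g\in\mathcal C$ within $\frac18\min f_n$ of $\frac34f_n$, and put $f_{n+1}=f_n-g$. Then $0<f_{n+1}\le f_n/2$. Iterating gives $f_0=\sum_jg_{G_j}$, and the lemma follows from \eqref{EQN:Direction}.
\end{proof}

\subsection{Assembling the manifold}

\begin{proof}[Proof of Theorem \ref{THM:Cantor}]
\emph{Step 1: making one direction a translation.} Fix a unit vector $e\in\R^d$. Let $M=A_0G_j$ be one of the fields of Lemma \ref{LEM:Decomposition}, and put $y=Me$. Where $y=0$, the nonzero row space of $M$ lies in $e^\perp$. Since $\sigma_M$ has a density, $\PP(y=0)=0$.

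Near each nonzero vector, we can choose orthogonal matrices $R(y)$, depending smoothly on $y$, with $R(y)y=|y|e_1$. So every $\omega$ with $y(\omega)\ne0$ lies in a cylinder on which $R(y)M/|y|$ is defined and has finite seminorm. Identifying a subcylinder of length $n$ with $\Omega$, by deleting the prefix, multiplies the seminorm by $\kappa^n$. We may therefore assume that the seminorm is at most $1$. Cylinders are nested or disjoint, so countably many of these cylinders partition $\{y\ne0\}$. Give each of them the measure $|y|^p\,d\PP$.

Doing this for every $j$ and relabeling, we obtain maps $A_j:\Omega\to\R^{m\times d}$ and finite measures $\Q_j\ll\PP$, for $j\geq1$, with
\begin{equation}\label{EQN:Pieces}
A_je=e_1,\qquad[A_j]\le1,\qquad\sum_{j\geq1}\int|A_j\xi|^p\,d\Q_j=|\xi|^p .
\end{equation}
Let $K_j=\sup\|A_j\|$. Then $\|A_j\|\ge\max\{1,K_j-1\}\ge K_j/2$ everywhere. So \eqref{EQN:Pieces} implies
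\begin{equation}\label{EQN:Moment}
\sum_jK_j^p\,\Q_j(\Omega)<\infty .
\end{equation}

\emph{Step 2: the measures.} With $\eps$ from Lemma \ref{LEM:Optimal}, let
\[
\Theta=\{te+\zeta:\ t>0,\ \zeta\perp e,\ |\zeta|<\eps\}.
\]
Choose $1\le s_1\le s_2\le\cdots$ with $s_{j+1}K_{j+1}\ge2s_jK_j$. Take disjoint copies of $\Omega$, and give the $j$-th copy the measure $c\,s_j^{-p}\Q_j$, where $c$ makes the total mass $1$. For a large constant $\Gamma$, define on the $j$-th copy
\[
X_\theta=s_j\big(\Gamma K_je_1+\pi+A_j\theta\big),
\]
and let $\mu_\theta$ be the law of $X_\theta$. By \eqref{EQN:Moment}, $\mu_\theta\in\W_p(\R^m)$. Since $A_j\theta=te_1+A_j\zeta$, we have $[A_j\theta]\le\eps$, so $\mu_\theta$ is absolutely continuous by Lemma \ref{LEM:Optimal}. By \eqref{EQN:Pieces},
\begin{equation}\label{EQN:Cost}
\|X_\theta-X_{\theta'}\|_p=c^{1/p}|\theta-\theta'| .
\end{equation}

\emph{Step 3: optimality.} Call the image of the $j$-th copy under $X_\theta$ the $j$-th \emph{cluster} of $\mu_\theta$. It lies within $(2\sqrt m+1)s_jK_j$ of the point $s_j(\Gamma K_j+t)e_1$. For $i<j$, the $j$-th of these points lies beyond the $i$-th by at least $\Gamma s_jK_j/2$. Hence every vector from an earlier cluster to a later one makes an angle $O(1/\Gamma)$ with $e_1$, uniformly in $\theta$. The condition number of $H(v)$ depends only on $p$. We can therefore fix $\Gamma$ so that $z^TH(v)z'>0$ for any two such vectors $z,z'$ and all $v\ne0$.

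Consider an optimal coupling of $\mu_\theta$ and $\mu_{\theta'}$. Corresponding clusters have equal mass. If the coupling does not preserve the index of the cluster, then for some $k$ it moves mass in both directions between the first $k$ clusters and the others. Its support then contains pairs $(x_0,y_1)$ and $(x_1,y_0)$, where $x_0,y_0$ lie in clusters of index at most $k$, and $x_1,y_1$ lie in later ones. Write $x_\alpha=(1-\alpha)x_0+\alpha x_1$, and define $y_\beta$ in the same way. Since $\nabla h$ is absolutely continuous on segments,
\begin{multline*}
h(y_1-x_0)+h(y_0-x_1)-h(y_0-x_0)-h(y_1-x_1)\\
=\int_0^1\!\!\int_0^1(x_1-x_0)^TH(y_\beta-x_\alpha)(y_1-y_0)\,d\alpha\,d\beta>0 .
\end{multline*}
This contradicts cyclical monotonicity.

So an optimal coupling matches the $j$-th cluster of $\mu_\theta$ with the $j$-th cluster of $\mu_{\theta'}$ for each $j$. Between these two clusters, $(X_\theta,X_{\theta'})$ is optimal by Lemma \ref{LEM:Optimal}. Hence $(X_\theta,X_{\theta'})$ is an optimal coupling, and \eqref{EQN:Cost} gives $W_p(\mu_\theta,\mu_{\theta'})=c^{1/p}|\theta-\theta'|$. Rescaling $\Theta$ completes the proof.
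\end{proof}

\section{Conclusion and Open Questions}

For $m\ge2$ and $p\notin2\N$, Wassmap can recover at most $2m-1$ parameters exactly on an unbounded open convex parameter set, and this number is attained. For an image supported on the closure of a connected open set, the limit is $m$, apart from one Student family for which it is $m+1$. By Remark \ref{REM:Even}, there is no general limit for even $p$.

Our upper bounds do not cover a bounded flat that is differentiable at no point. We do not know whether such a flat exists. Our extremal example has unbounded support, and we have not determined the largest dimension among all compactly supported measures when disconnected supports are allowed. The case $p=1$, where optimal couplings are not unique, also remains open.

\end{document}
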